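# Tightness of Block-Sparse SOS Relaxations for One-Layer ReLU Network Verification beyond Matching Input-Sharing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Azuma, Kim, and Yamashita recently stated that the order-2 block-sparse SOS relaxation for one-layer ReLU verification is tight when the input-sharing graph is a matching with regular rank-one edges and a reduced-objective condition holds. We correct this statement and extend it beyond matchings. For an arbitrary graph, we prove that the optimal value has an SOS certificate if and only if each positively weighted undecided unit has finitely many pre-activation values on the optimal set, none of them zero. This yields an instance that meets all of their hypotheses but is not tight at any order. For balanced networks, which include rank-one forests and allow cycles and arbitrary shared rank, we then prove tightness with one-unit blocks. Order 2 suffices under an explicit inequality between a sharing ratio $\rho$ and an optimality margin $\mu$. Otherwise, order $O(\sqrt{1+\rho}\,\log(2+\rho/\mu))$ suffices, whatever the size of the network. This order is optimal up to a constant factor for $\rho\ge2$ and small $\mu$. Finally, sign variables and quadratic box constraints give order-2 tightness without any margin, for every matching and for a class that includes all forests of regular units.

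**Keywords:** ReLU network verification; sums-of-squares relaxation; finite convergence; input-sharing graph; signed graph.

**Mathematics Subject Classification:** 90C22; 90C23; 90C26; 68T07.

## 1 Introduction

A safety guarantee for a neural network is usually an upper bound on a linear function of its output over a set of inputs. Such bounds can be computed by mixed-integer programming [1], linear relaxations [21], semidefinite relaxations [9], and sums-of-squares (SOS) relaxations [12, 15]. A relaxation with a gap may fail to certify a safe network, so it is important to know when the gap is zero.

We consider a network with one hidden layer and the problem
$$
\gamma^*:=\max\{c^\top(Ax+a)\mid \underline u\le u\le\bar u,\ v=Wu+b,\ x=\operatorname{ReLU}(v)\}. \tag{1.1}
$$

Our point of departure is the work of Azuma, Kim, and Yamashita. In [2], they proved tightness of a semidefinite relaxation in several cases, including a box input with a diagonal weight matrix. In [3], they introduced the input-sharing graph, which joins two undecided units when they read a common input. Their main result [3, Theorem 5.13] asserts order-2 tightness for matchings under rank-one, regularity, and reduced-objective conditions. They leave open forests, higher shared rank, cycles, and higher-order certificates.

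We address these four directions. We also show that [3, Theorem 5.13] is false as stated: it fails on the worked example of [3] after one output weight is changed. A valid extension must therefore restrict the objective or strengthen the relaxation, and we give a theorem of each kind.

Our contributions are the following.

1. For every input-sharing graph, we characterize when the relaxation of [3] has a certificate for $\gamma^*$ (Theorem 4.2). On the class studied in [3], this also characterizes tightness at some order.
2. For balanced networks, we prove that the same relaxation is tight at an explicit order, even with one-unit blocks. The order is 2 under a checkable condition (Theorem 5.3).
3. We prove a lower bound of the same growth for a single regular rank-one edge (Theorem 5.4).
4. For a relaxation with sign variables, we prove order-2 tightness on all matchings, with no rank, regularity, or objective condition. It also holds on forests and cycles of regular units with arbitrary shared rank (Theorem 6.1).

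Several tools come from earlier work. General finite-convergence theorems such as that of Nie [16] concern isolated optimizers; see [23] for quantitative results. Our criterion allows optimal faces of any dimension. Its necessity part applies the first-order argument of [16] at a point that may be infeasible. The inequalities of Section 5.1 are the single-neuron inequalities of [1, 21]. Their assembly is the additivity of concave envelopes of supermodular functions [20], and supermodularity of neurons is also noted in [18]. The use of extremal polynomials for degree lower bounds follows [4, 19]. Binary activation variables appear in [1, 7]. Section 6 uses cycle inequalities [5] and Guenin's theorem [11], as Weller [22] and Michini [14] did for binary quadratic problems.

Section 2 defines the relaxations, and Section 3 introduces the structural conditions. Section 4 proves the criterion. Section 5 constructs local certificates and proves the main theorem and its optimality. Section 6 treats sign variables, and Section 7 concludes. Appendix A contains examples.

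## 2 Problem Formulation and Block-Sparse SOS Relaxations

### 2.1 The reduced verification problem

As in [3], we eliminate the units whose pre-activation does not change sign on the box. We also remove fixed inputs, optimize out the inputs that no remaining unit reads, rescale the box, and substitute for $v$. These further steps do not change the relaxation gaps. Problem (1.1) becomes
$$
\gamma^*=\max_{u\in[0,1]^n}f(u),\qquad f(u)=\delta_0+\delta^\top u+\sum_{j\in J}\alpha_j\operatorname{ReLU}(v_j(u)),
$$
where each $v_j(u)=\sum_kW_{jk}u_k+b_j$ takes both signs on the box.

We call unit $j$ *positive* if $\alpha_j>0$ and *negative* if $\alpha_j<0$. Let $J_+$ be the set of positive units, and put
$$
S_j:=\{k\mid W_{jk}\ne0\},\qquad S_+:=\bigcup_{j\in J_+}S_j .
$$
The *input-sharing graph* $H$ on $J$ joins $i\neq j$ when $S_i\cap S_j\ne\emptyset$. The *shared rank* of this edge is the rank of rows $i,j$ of $W$ restricted to $S_i\cap S_j$.

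In $\mathbb R[u,x]$, define
$$
s_j:=x_j-v_j,\qquad G:=\{1\}\cup\{u_k,\,1-u_k\}_k\cup\{x_j,\,s_j\}_j,\qquad p:=\gamma^*-\delta_0-\delta^\top u-\alpha^\top x.
$$
Let $R$ be the polyhedron on which all $g\in G$ are nonnegative. The feasible set $K$ consists of the points of $R$ with $x_js_j=0$ for all $j$. We write $\equiv$ for congruence modulo the equality constraints.

### 2.2 Certificate classes

For $B\subseteq J$, let $\mathcal C^{(\omega)}(B)$ consist of the sums
$$
\sum_g\sigma_g\,g+\sum_{j\in B}\tau_j\,x_js_j \tag{2.1}
$$
in which each $\sigma_g$ is SOS and each term has degree at most $2\omega$. Only the variables and generators of the units in $B$ and of their inputs may occur. Set
$$
\mathcal C^{(\omega)}_{\rm unit}:=\sum_{j\in J}\mathcal C^{(\omega)}(\{j\}),\qquad
\mathcal C^{(\omega)}_{\rm sp}:=\sum_{B\text{ component of }H}\mathcal C^{(\omega)}(B),\qquad
\mathcal C^{(\omega)}:=\mathcal C^{(\omega)}(J).
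$$
Each class gives a bound, namely the infimum of those $\gamma$ for which it contains $p+\gamma-\gamma^*$. These bounds satisfy
$$
\gamma^*\le\gamma^{(\omega)}\le\gamma^{(\omega)}_{\rm sp}\le\gamma^{(\omega)}_{\rm unit}.
$$
The relaxation of [3] is $\gamma^{(2)}_{\rm sp}$. A relaxation is *tight* if its value is $\gamma^*$.

### 2.3 Known results used in the analysis

Let $\mathcal L\subseteq\mathcal C^{(1)}_{\rm unit}$ be the cone of nonnegative linear combinations of $G$. By Farkas' lemma, it contains every affine function that is nonnegative on $R$.

The quadratic module $\mathcal M:=\bigcup_\omega\mathcal C^{(\omega)}$ is Archimedean, because $v_j^2-x_j^2\equiv s_j^2$ and
$$
u_k-u_k^2=u_k(1-u_k)^2+u_k^2(1-u_k). \tag{2.2}
$$
By Putinar's theorem [17], $\mathcal M$ contains every polynomial that is strictly positive on $K$.

We also use three classical facts about a univariate polynomial $h$; see [6, 13]. Here $T_d$ is the Chebyshev polynomial of degree $d$.

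- **(F1) Markov–Lukács.** If $\deg h\le2d+1$ and $h\ge0$ on $[a,b]$, then $h=(t-a)\sigma_1+(b-t)\sigma_2$ with SOS polynomials $\sigma_i$ of degree at most $2d$.
- **(F2) Chebyshev.** If $\deg h\le d$ and $|h|\le1$ on $[-1,1]$, then $|h(t)|\le T_d(|t|)$ for $|t|\ge1$.
- **(F3) Bernstein–Szegő.** If $\deg h\le d$ and $0\le h\le C$ on $[-1,1]$, then $|h'(0)|\le d\sqrt{h(0)(C-h(0))}$.

## 3 Preprocessing, Regular Units, and Balanced Weights

### 3.1 Merging inputs, regularity, and the sharing ratio

Suppose that several columns of $\binom{\delta^\top}{W}$ are parallel. The problem then depends on the corresponding inputs only through a convex combination $t=\sum_k\lambda_k\tilde u_k$, where $\tilde u_k\in\{u_k,1-u_k\}$. We merge them into one input $t\in[0,1]$.

Both $t$ and $1-t$ are nonnegative combinations of the original box generators. Hence every certificate for the merged problem gives one for the original problem, with the same order and blocks. This is the reduction of [3, Section 5]. The definitions below refer to the merged data.

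**Definition 3.1 (regular unit).** Unit $j$ is *regular* if it has an input $h_j$, read by no other unit, such that $v_j<0$ on one of the facets $u_{h_j}=0$, $u_{h_j}=1$ and $v_j>0$ on the other.

Under the hypotheses of [3, Theorem 5.13], both units of every edge are regular in this sense.

**Definition 3.2 (sharing ratio).** If $v_j$ vanishes at a vertex of the box, set $\rho_j:=\infty$. Otherwise, set
$$
\rho_j:=\max\frac{\sum_{k\ne h}|W_{jk}|}{\min\{|v_j(u')|,|v_j(u'')|\}}.
$$
The maximum is over the edges $[u',u'']$ of the box along which $v_j$ changes sign, and $h$ is the direction of the edge.

For a regular unit, only $h=h_j$ occurs. Then $\rho_j$ is finite and equals the width of the shared part divided by the smaller slack in the regularity condition (M3b) of [3].

### 3.2 Balanced weights

**Definition 3.3 (balance).** A set $B$ of units is *balanced* if there are signs $\epsilon_j,\epsilon_k'\in\{\pm1\}$ with $\epsilon_j\epsilon_k'W_{jk}\ge0$ for all $j\in B$ and all $k$.

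Nonnegative weight matrices are balanced, so balance by itself restricts neither the graph nor the shared ranks.

**Proposition 3.4 (rank-one forests are balanced).** *If $H$ is a forest and every edge has shared rank one, then $J$ is balanced.*

*Proof.* Since $H$ has no triangle, each input is read by at most two units. On the shared inputs of $e=\{i,j\}$, row $i$ equals $c_e\ne0$ times row $j$. Since $H$ has no cycle, we can choose signs with $\epsilon_i\epsilon_j=\operatorname{sign}c_e$ on every edge. The nonzero entries in column $k$ of $(\epsilon_jW_{jk})$ then have a common sign $\epsilon_k'$. ∎

### 3.3 Elimination of negative units

**Lemma 3.5 (reduction to positive units).** *Suppose that every negative unit adjacent to a positive unit is regular. Let $f_+(u_{S_+})$ be the maximum of $f$ over the inputs outside $S_+$. Then there is an affine function $\ell_0(u_{S_+})$ such that*
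$$
f_+=\ell_0+\sum_{j\in J_+}\alpha_j\operatorname{ReLU}(v_j).
$$
*Moreover, $p_+:=\gamma^*-\ell_0-\sum_{j\in J_+}\alpha_jx_j$ satisfies $p-p_+\in\mathcal L$.*

*Proof.* Let $j$ be a negative unit adjacent to a positive unit, and put $h=h_j$. After reflecting $u_h$, we may assume $W_{jh}>0$. Let $\lambda$ be the point of $[0,1]$ nearest to $\delta_h/(|\alpha_j|W_{jh})$. With all other inputs fixed,
$$
\delta_hu_h-|\alpha_j|\operatorname{ReLU}(v_j)\le\delta_hu_h-|\alpha_j|\lambda v_j .
$$
Equality holds at some maximizer of the right-hand side over $u_h$. Indeed, take $u_h=0$ if $\lambda=0$, and $u_h=1$ if $\lambda=1$. If $0<\lambda<1$, the right-hand side is constant in $u_h$, and we take the point where $v_j=0$.

Thus replacing $\operatorname{ReLU}(v_j)$ by $\lambda v_j$ leaves $f_+$ unchanged. It subtracts $|\alpha_j|((1-\lambda)x_j+\lambda s_j)\in\mathcal L$ from $p$. We do this for each such unit.

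The remaining negative units read no input in $S_+$. The objective therefore splits as $f_1(u_{S_+})+f_2$, where $f_2$ is an affine function of the other inputs plus the terms of these units. Hence $f_+=f_1+\max f_2$. The gap polynomial of $f_2$ is nonnegative on $R$, because $x_j\ge\operatorname{ReLU}(v_j)$ there. It therefore belongs to $\mathcal L$. ∎

## 4 An Exact Criterion for Arbitrary Input-Sharing Graphs

This section needs none of the conditions of Section 3. We first relate tightness to the existence of a certificate for $p$ itself. The argument is the usual one for closedness of truncated quadratic modules [13].

### 4.1 Attainment of the relaxation value

We say that *all activation patterns occur* if $(v_j(u))_{j\in J}$ takes every strict sign pattern on the box. This holds when all units are regular. It also holds for every matching whose edges are regular in the sense of [3].

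**Lemma 4.1 (attainment).** *If all activation patterns occur and $\gamma^{(\omega)}=\gamma^*$, then $p\in\mathcal C^{(\omega)}$.*

*Proof.* We integrate over $K$ with respect to Lebesgue measure in $u$. For $g\in G$, consider the positive semidefinite form $h\mapsto\int h^2g$ on the polynomials with $\deg(h^2g)\le2\omega$. Each $h$ in its kernel satisfies $hg=0$ on $K$. Fix an orthonormal basis of a complement of the kernel.

For each $\eta>0$, a certificate for $p+\eta$ gives an identity $p+\eta=\sum_g\sigma_gg$ on $K$, where $\sigma_g$ has a positive semidefinite Gram matrix in this basis. The traces of these matrices sum to $\int p+\eta$. Taking a convergent subsequence as $\eta\downarrow0$, we obtain SOS polynomials for which $p-\sum_g\sigma_gg$ vanishes on $K$.

Reduce this difference by the rules $x_j^2\to v_jx_j$, which do not increase the degree. The remainder has the form $\sum_{B\subseteq J}f_B(u)\prod_{j\in B}x_j$. For each $B$, exactly the units in $B$ are active on some nonempty open set, so
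$$
\sum_{B'\subseteq B}f_{B'}\prod_{j\in B'}v_j=0
$$
identically. Induction on $B$ gives $f_B=0$. Hence $p$ has the form (2.1). ∎

### 4.2 The criterion

Consider the following condition.

**(N)** For every positive unit $j$, the values of $v_j$ at the maximizers of $f$ form a finite set that does not contain $0$.

**Theorem 4.2 (existence of an exact certificate).** *For every one-layer network and every objective, the following are equivalent:*

- *(a) condition (N) holds;*
- *(b) $p\in\mathcal C_{\rm sp}^{(\omega)}$ for some $\omega$;*
- *(c) $p\in\mathcal C^{(\omega)}$ for some $\omega$.*

*In particular, (N) implies $\gamma_{\rm sp}^{(\omega)}=\gamma^*$ for some $\omega$. If (N) fails and all activation patterns occur, then $\gamma_{\rm sp}^{(\omega)}\ge\gamma^{(\omega)}>\gamma^*$ for every $\omega$.*

*Proof.* Clearly (b) implies (c). The last assertion follows from the equivalence and Lemma 4.1.

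*(c) implies (a).* Suppose that $p$ has the form (2.1) and that (N) fails for $j\in J_+$. The zero set of $p$ in $K$ is a finite union of polytopes. It therefore contains a segment or point $F$ whose affine hull contains a point $\zeta$ with $v_j(\zeta)=0$.

Every $\sigma_gg$ and every $x_is_i$ vanishes on $F$, and hence at $\zeta$. In particular, $x_j(\zeta)=s_j(\zeta)=0$. We differentiate (2.1) with respect to $x_j$ at $\zeta$.

- The terms $\tau_ix_is_i$ contribute zero.
- If $g(\zeta)\ne0$, then $\sigma_g(\zeta)=0$. Since $\sigma_g$ is SOS, its gradient also vanishes, and $\sigma_gg$ contributes zero.
- If $g(\zeta)=0$, the contribution is $\sigma_g(\zeta)\,\partial g/\partial x_j\ge0$.

Thus $-\alpha_j\ge0$, a contradiction.

*(a) implies (b).* The set of maximizers is a product over the components of $H$, and $p$ is the sum of their gap polynomials. Each component satisfies (N), so it suffices to prove that (N) implies $p\in\mathcal M$. We use three steps.

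*Step 1: one activation pattern.* For $\pi\subseteq J_+$, set
$$
\ell_\pi:=p+\sum_{j\in\pi}\alpha_js_j+\sum_{j\in J_+\setminus\pi}\alpha_jx_j. \tag{4.1}
$$
This is $p$ with $x_j$ replaced by $v_j$ for $j\in\pi$ and by $0$ for $j\in J_+\setminus\pi$. Hence $\ell_\pi\ge\gamma^*-f(u)\ge0$ on $R$, and $\ell_\pi\in\mathcal L$.

Let $\Pi$ consist of the sets $\{j\in J_+\mid v_j(u)>0\}$ for maximizers $u$, and fix $\pi\in\Pi$. The polyhedron $F_\pi:=R\cap\{\ell_\pi=0\}$ contains every optimal point of $K$ with pattern $\pi$, and each of its points projects to a maximizer. By convexity and (N), each $v_j$ with $j\in J_+$ equals a nonzero constant $v_j^\pi$ on $F_\pi$.

By Hoffman's error bound for linear systems, the distance from a point of $R$ to $F_\pi$ is at most a constant times $\ell_\pi$. Thus $A_\pm:=C\ell_\pi\pm(v_j-v_j^\pi)\in\mathcal L$ for some $C>0$. For small $\varepsilon>0$ we have $1-\varepsilon A_\pm\in\mathcal M$, and so
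$$
A_\pm-\varepsilon A_\pm^2=A_\pm(1-\varepsilon A_\pm)^2+\varepsilon A_\pm^2(1-\varepsilon A_\pm)\in\mathcal M.
$$
Adding the two relations shows that $v_j-v_j^\pi$ belongs to
$$
I_\pi:=\{h\mid \ell_\pi-\varepsilon h^2\in\mathcal M\text{ for some }\varepsilon>0\}.
$$
This set is an ideal. Indeed, $2h_1^2+2h_2^2-(h_1+h_2)^2$ is a square, and $h^2(C-r^2)\in\mathcal M$ for any polynomial $r$ and large $C$. Therefore
$$
h_\pi:=1-\prod_{j\in J_+}\frac{v_j}{v_j^\pi}\in I_\pi.
$$
Fix $\varepsilon>0$ with $\ell_\pi-\varepsilon h_\pi^2\in\mathcal M$ for all $\pi\in\Pi$.

*Step 2: combining the patterns.* Define
$$
y_\pi:=\prod_{j\in\pi}\frac{x_j}{v_j^\pi}\prod_{j\in J_+\setminus\pi}\frac{s_j}{-v_j^\pi},\qquad Y:=\sum_{\pi\in\Pi}y_\pi,\qquad d:=(1-Y)^2.
$$
The relations $x_js_j\equiv0$, $x_j^2\equiv x_jv_j$, and $s_j^2\equiv-s_jv_j$ give
$$
y_\pi y_{\pi'}\equiv0\ \ (\pi\ne\pi'),\qquad y_\pi p\equiv y_\pi\ell_\pi,\qquad y_\pi(1-Y)\equiv y_\pi h_\pi.
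$$
Consequently,
$$
Y^2(p-\varepsilon d)\equiv\sum_{\pi\in\Pi}y_\pi^2(\ell_\pi-\varepsilon h_\pi^2)\in\mathcal M. \tag{4.2}
$$
Moreover, $Y=1$, and hence $d=0$, at every zero of $p$ in $K$.

*Step 3: removing the factor $Y^2$.* Choose an integer $N\ge\max\{1,\max_Kd\}$, and write
$$
e:=(1-d)^2(1-d/N)^{2N}=1-d\,\psi(d)
$$
with a univariate polynomial $\psi$. For $0<d\le N$, we have $e\le(1-d)^2\exp(-2d)<1$. Thus $\psi>0$ on $(0,N]$ and $\psi(0)\ge0$. Now
$$
p=e\,(p-\varepsilon d)+d\,\bigl(\varepsilon e+p\,\psi(d)\bigr).
$$
Since $1-d=Y(2-Y)$, the first term is a square times the left-hand side of (4.2).

The polynomial $\varepsilon e+p\psi(d)$ is strictly positive on $K$. Where $d=0$ we have $e=1$, and where $d>0$ we have $p\psi(d)>0$. It lies in $\mathcal M$ by Putinar's theorem. Since $d$ is a square, $p\in\mathcal M$. ∎

**Corollary 4.3 (failure for a regular rank-one matching).** *There is an instance satisfying all hypotheses of [3, Theorem 5.13] for which $\gamma^{(\omega)}_{\rm sp}>\gamma^*$ for every $\omega$.*

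*Proof.* Take the network of [3, Appendix A], with $u\in[-1,1]^4$ and undecided pre-activations
$$
v_1=\tfrac12u_1+u_2,\qquad v_2=-\tfrac12u_1+u_3,\qquad v_3=u_4.
$$
Change the second output weight from $2$ to $1$, so that the objective is $x_1+x_2-x_3+u_2+2$. The hypotheses verified in [3] do not involve this weight, and all activation patterns occur. The optimal value $5$ is attained at $(t,1,1,-1)$ for every $t\in[-1,1]$. There $v_1=1+t/2$, so (N) fails. ∎

The step of [3] that fails is Lemma 5.6. It applies the one-unit result of [2], which concerns a scalar input, to a unit with two inputs and an arbitrary affine objective. By Theorem 4.2, the valid inequality $x_1\le1+u_1/2$ in this example has no certificate. The convex-hull description in [3, Theorem 5.3] is unaffected.

## 5 Local Certificates and the Main Theorem for Balanced Networks

We now bound the order. We first split a valid inequality into one-unit inequalities. We then certify each of them up to a small error that vanishes at a prescribed vertex, and absorb the errors into the optimality margin.

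In Sections 5.1 and 5.2, we assume that $W_{jk}\ge0$ and $\rho_j<\infty$ for all $j\in J_+$.

### 5.1 Decomposition into one-unit inequalities

An ordering $\varpi$ of $S_+$ defines a chain of vertices of $[0,1]^{S_+}$, obtained by raising the coordinates from $0$ to $1$ in that order. For $j\in J_+$, the function $v_j$ changes sign at exactly one step of the chain. Let $h$ be the coordinate raised at that step, and let $-\theta<0<\beta$ be the values before and after it. Define
$$
P_j^\varpi:=\beta u_h+\sum_{k\text{ after }h}W_{jk}u_k,\qquad
Q_j^\varpi:=\theta(1-u_h)+\sum_{k\text{ before }h}W_{jk}(1-u_k).
$$
Then $P_j^\varpi-Q_j^\varpi=v_j$. Along the chain, $P_j^\varpi=0$ before the step and $Q_j^\varpi=0$ after it. Hence $P_j^\varpi=\operatorname{ReLU}(v_j)$ at every vertex of the chain.

**Lemma 5.1 (splitting a valid inequality).** *Let $\ell$ be affine with $\ell\ge\sum_{j\in J_+}\alpha_j\operatorname{ReLU}(v_j)$ on $[0,1]^{S_+}$. Then there is a probability vector $(\lambda_\varpi)$ such that*
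$$
\ell-\sum_\varpi\lambda_\varpi\sum_{j\in J_+}\alpha_jP_j^\varpi\in\mathcal L.
$$

*Proof.* The affine function $\ell-\sum_j\alpha_jP_j^\varpi$ is nonnegative on the chain of $\varpi$, and hence on its convex hull. These simplices cover the box. By the minimax theorem, some convex combination of these functions is nonnegative on the whole box. ∎

### 5.2 An explicit one-unit certificate

Fix $u^*\in\{0,1\}^{S_+}$. Put $S_j':=S_j\setminus\{h_j\}$ if $j$ is regular, and $S_j':=S_j$ otherwise. Define
$$
D_j(u):=\sum_{k\in S_j'}|W_{jk}|\,|u_k-u_k^*|, \tag{5.1}
$$
where $|u_k-u_k^*|$ is read as the polynomial $u_k$ or $1-u_k$. For $\rho>0$ and $\omega\ge2$, let
$$
\varepsilon_\omega(\rho):=\frac{8\rho(1+\rho)}{\bigl(1+T_{\omega-2}(1+2/\rho)\bigr)^2}.
$$
In particular, $\varepsilon_2(\rho)=2\rho(1+\rho)$.

**Lemma 5.2 (one-unit certificate).** *If $j\in J_+$, $\rho_j\le\rho$, and $\omega\ge2$, then for every ordering $\varpi$,*
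$$
P_j^\varpi-x_j+\varepsilon_\omega(\rho)D_j\in\mathcal C^{(\omega)}(\{j\}).
$$

*Proof.* We drop the indices $j$ and $\varpi$, write $w_k=W_{jk}$, and let $\mathcal C=\mathcal C^{(\omega)}(\{j\})$. Put $\kappa:=1+\rho$ and $m:=P-x=Q-s$. Define
$$
\Lambda:=\frac1\beta+\frac1\theta,\qquad \nu:=\Lambda m,\qquad Y:=\frac x\beta+\frac s\theta,\qquad L:=\nu+Y.
$$
Then
$$
L=\frac P\beta+\frac Q\theta=1+\sum_{k\text{ after }h}\frac{w_k}{\beta}u_k+\sum_{k\text{ before }h}\frac{w_k}{\theta}(1-u_k). \tag{5.2}
$$
So $L-1$ and $\kappa-L$ are nonnegative combinations of $1$ and the box generators of the unit. Let $L_*:=L(u^*)\in[1,\kappa]$.

Define univariate polynomials $\phi,r,q$ by
$$
\phi(L):=\frac{1+T_{\omega-2}(1+2(1-L)/\rho)}{1+T_{\omega-2}(1+2/\rho)},\qquad
r(L):=\Bigl(1-\frac L{L_*}\Bigr)\phi(L)=1-Lq(L).
$$
This is possible because $\phi(0)=1$. We have $\deg r\le\omega-1$ and $\deg q\le\omega-2$. On $[1,\kappa]$,
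$$
0\le\phi\le\chi:=\frac2{1+T_{\omega-2}(1+2/\rho)}\le1,
$$
and hence $Lq=1-\phi+\phi L/L_*\ge1/L_*$. With $c:=1/(\kappa L_*^2)$, it follows that on $[1,\kappa]$,
$$
q^2L-c\ge0,\qquad 2\kappa\chi^2(L-L_*)^2-r^2(L+1/c)\ge0. \tag{5.3}
$$

The key identity is
$$
\nu+r^2\Bigl(L+\frac1c\Bigr)=q^2\nu Y^2+\nu^2(q^2L-c)+(q^2\nu^2+r^2)Y+\frac{(c\nu+r)^2}{c}. \tag{5.4}
$$
To check it, substitute $Y=L-\nu$. The right-hand side becomes $\nu(q^2L^2+2r-r^2)+r^2(L+1/c)$, and $qL=1-r$.

Each term on the right of (5.4) lies in $\mathcal C$. For the first, complementarity gives
$$
q^2\nu Y^2\equiv\Lambda\bigl((qx/\beta)^2Q+(qs/\theta)^2P\bigr),
$$
with all terms of degree at most $2\omega-1$. For the second, apply (F1) to the first polynomial in (5.3), which has degree at most $2\omega-3$. The last two terms already have the required form.

Applying (F1) to the second polynomial in (5.3), which has degree at most $2\omega-1$, we obtain
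$$
\nu+2\kappa\chi^2(L-L_*)^2\in\mathcal C. \tag{5.5}
$$

Finally, put $e_k:=|u_k-u_k^*|$. By (5.2), $L-L_*=\sum_{k\in S_j\setminus\{h\}}a_ke_k$, where $\sum_k|a_k|\le\rho$ and $|a_k|\le\Lambda w_k$. By the Cauchy–Schwarz inequality, $\rho\sum_k|a_k|e_k^2-(L-L_*)^2$ is a nonnegative quadratic form in the $e_k$, and thus SOS. Also, $e_k-e_k^2\in\mathcal C$ by (2.2). Since $S_j\setminus\{h\}\subseteq S_j'$, we get
$$
\rho\Lambda D_j-(L-L_*)^2\in\mathcal C.
$$
Add $2\kappa\chi^2$ times this polynomial to (5.5) and divide by $\Lambda$. The claim follows because $2\kappa\rho\chi^2=\varepsilon_\omega(\rho)$. ∎

### 5.3 Main theorem for balanced networks

We impose three structural assumptions.

- **(B1)** Every negative unit adjacent to a positive unit is regular.
- **(B2)** The set of positive units is balanced.
- **(B3)** Every positive unit satisfies $\rho_j\le\rho$, where $0<\rho<\infty$.

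By Proposition 3.4, these hold for every rank-one forest of regular units, whatever the signs of the $\alpha_j$. They do not require the positive units to be regular.

Let $u^*$ be a maximizer whose coordinates in $S_+$ are $0$ or $1$. Under (B1) such a maximizer exists, because $f_+$ is convex. With $D_j$ as in (5.1), we say that $u^*$ has *margin* $\mu$ if
$$
f(u)+\mu\sum_{j\in J_+}\alpha_jD_j(u)\le\gamma^*\qquad(u\in[0,1]^n). \tag{5.6}
$$
It suffices to check (5.6) for $f_+$ at the vertices. In particular, a unique maximizer has positive margin. Under (B2), this check is a submodular minimization problem after reflecting coordinates.

**Theorem 5.3 (main theorem for balanced networks).** *Assume (B1)–(B3), and suppose that a maximizer has margin $\mu>0$. Then*
$$
\gamma^{(\omega)}_{\rm unit}=\gamma^{(\omega)}_{\rm sp}=\gamma^*
$$
*for every $\omega\ge2$ with $\varepsilon_\omega(\rho)\le\mu$. In particular:*

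- *(a) if $\mu\ge2\rho(1+\rho)$, the order-2 block-sparse relaxation is tight;*
- *(b) otherwise, it is tight at order*
$$
\omega=2+\Bigl\lceil\frac{\sqrt{1+\rho}}4\,\log\frac{32\rho(1+\rho)}{\mu}\Bigr\rceil .
$$

*Proof.* By Lemma 3.5, it suffices to show that $p_+\in\mathcal C^{(\omega)}_{\rm unit}$.

We may reflect inputs and replace any triple $(v_j,x_j,s_j)$ by $(-v_j,s_j,x_j)$. These operations permute the generators and preserve $\alpha_j$, $\rho_j$, and $D_j$. The second also changes the affine function $\ell_0$. By (B2), we may thus assume $W_{jk}\ge0$ for all $j\in J_+$.

By (5.6), the affine function $\ell:=\gamma^*-\ell_0-\mu\sum_{j\in J_+}\alpha_jD_j$ satisfies the hypothesis of Lemma 5.1. With the resulting weights,
$$
p_+=\Bigl(\ell-\sum_\varpi\lambda_\varpi\sum_{j\in J_+}\alpha_jP_j^\varpi\Bigr)+\sum_\varpi\lambda_\varpi\sum_{j\in J_+}\alpha_j\bigl(P_j^\varpi-x_j+\mu D_j\bigr).
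$$
The first term lies in $\mathcal L$. The others lie in $\mathcal C^{(\omega)}_{\rm unit}$ by Lemma 5.2, since $D_j\in\mathcal L$ and $\mu\ge\varepsilon_\omega(\rho)$. This proves tightness and (a).

For (b), put $a:=\operatorname{arsinh}\rho^{-1/2}=\operatorname{artanh}(1+\rho)^{-1/2}\ge(1+\rho)^{-1/2}$. Then
$$
1+T_{\omega-2}(1+2/\rho)=2\cosh^2((\omega-2)a)\ge\tfrac12e^{2(\omega-2)a}.
$$
Hence $\varepsilon_\omega(\rho)\le32\rho(1+\rho)\exp\bigl(-4(\omega-2)/\sqrt{1+\rho}\bigr)$. ∎

For a diagonal weight matrix, all $\rho_j$ and $D_j$ vanish. Part (a) then applies to every objective.

### 5.4 Optimality of the order

Let $\rho\ge2$, $\kappa=1+\rho$, and $\eta\ge0$. Consider inputs $t\in[1,\kappa]$ and $a_1,a_2\in[0,2\kappa]$, with
$$
v_1=t-a_1,\qquad v_2=1+\kappa-t-a_2,\qquad f=x_1+(1+\eta)x_2. \tag{5.7}
$$
This is a single regular rank-one edge with $\rho_1=\rho_2=\rho$. We have $\gamma^*=1+\kappa+\eta\kappa$ and $f\le\gamma^*-\eta(t-1)$. At the maximizer $(1,0,0)$ we have $D_1=D_2=t-1$, so it has margin $\mu=\eta/(2+\eta)$.

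**Theorem 5.4 (lower bound for a single edge).** *For $\eta=0$ and every $\omega\ge1$, instance (5.7) satisfies*
$$
\gamma^{(\omega)}-\gamma^*\ge\frac{e^{-22\omega/\sqrt\rho}}{512\kappa^2}. \tag{5.8}
$$
*If $0<\mu\le(12\kappa)^{-4}$, then tightness at order $\omega$ requires $\omega\ge\frac1{88}\sqrt\rho\,\log(1/\mu)$.*

*Proof.* Let $\eta=0$, and suppose that $p+\epsilon\in\mathcal C^{(\omega)}$ with $0\le\epsilon\le1$. Substitute $a_2=0$ and $x_2=1+(\kappa-t)$. In the variables $(t,a_1,x_1)$, this gives
$$
t-x_1+\epsilon=(t-1)A+B+\sigma_3a_1+\sigma_4x_1+\sigma_5s_1+\tau x_1s_1, \tag{5.9}
$$
where $B=\sigma_0+\sigma_1(\kappa-t)+\sigma_2(2\kappa-a_1)$, and $A$ and all $\sigma_i$ are SOS. Differentiating with respect to $x_1$ at the origin yields
$$
\partial_{x_1}A(0)-\partial_{x_1}B(0)\ge1. \tag{5.10}
$$

Let $d_1=(1,0,1)$, $d_2=(1,1,0)$, and $d_3=(1,2,0)$. Put $A_i(t):=A(td_i)$ and $B_i(t):=B(td_i)$. These polynomials have degree at most $2\omega$ and are nonnegative for $t\le\kappa$.

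The points $td_i$ are feasible for $t\in[2,\kappa]$. On this interval, (5.9) gives $A_1,B_1\le\epsilon$, and $A_i,B_i\le2\kappa$ for all $i$. Set
$$
E:=T_{2\omega}\Bigl(1+\frac6{\kappa-2}\Bigr)\le e^{10\omega/\sqrt\rho},
$$
where we used $\operatorname{arcosh}(1+y)\le\sqrt{2y}$ and $\kappa-2\ge\rho/2$. By (F2), we have $A(0),B(0)\le\epsilon E$, and $A_i,B_i\le2\kappa E$ on $[-1,1]$. Then (F3) gives
$$
|A_i'(0)|,\ |B_i'(0)|\le2\omega E\sqrt{2\kappa\epsilon}.
$$
Since $d_1-2d_2+d_3=(0,0,1)$, inequality (5.10) implies $1\le16\omega E\sqrt{2\kappa\epsilon}$. Together with $\omega^2\le\kappa e^{2\omega/\sqrt\rho}$, this proves (5.8).

Now suppose that order $\omega$ is tight for some $\eta>0$ with $\mu\le(12\kappa)^{-4}$. Adding $\eta x_2$ to its certificates shows that the gap in (5.8) is at most $\eta\kappa\le3\mu\kappa$. Therefore
$$
e^{22\omega/\sqrt\rho}\ge\frac1{1536\kappa^3\mu}\ge\mu^{-1/4}. \qquad ∎
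$$

For $\rho\ge2$ and $\mu\le(12(1+\rho))^{-4}$, the worst-case order in Theorem 5.3 is thus $\Theta(\sqrt\rho\log(1/\mu))$. In particular, [3, Theorem 5.13] would remain false if a unique maximizer were assumed.

## 6 Order-2 Tightness with Sign Variables

### 6.1 The lifted relaxation

We now remove the margin by strengthening the relaxation. For each positive unit, introduce a variable $z_j$, and add the constraints
$$
z_j^2=1,\qquad 2x_j=(1+z_j)v_j\quad(j\in J_+),\qquad u_k(1-u_k)\ge0\quad(k=1,\dots,n).
$$
Every point of $K$ extends to a solution of these constraints. By (2.2), the quadratic box constraints alone would not repair the instance of Corollary 4.3.

Fix a chordal graph $\bar H\supseteq H$ on $J$, with $\bar H=H$ if $H$ is a forest. Let $\widehat\gamma^{(2)}_{\rm sp}$ be the order-2 bound for the lifted constraints whose blocks are the cliques of $\bar H$ with at most three units. For a matching, the maximal blocks are those of [3].

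The merging of Section 3.1 remains valid, because
$$
t(1-t)-\sum_k\lambda_ku_k(1-u_k)=\sum_k\lambda_k(\tilde u_k-t)^2.
$$

Let $\Gamma$ be the signed bipartite graph on $J_+\sqcup S_+$ with an edge $jk$ whenever $W_{jk}\ne0$. This edge is *odd* if $W_{jk}<0$. A cycle is odd if it has an odd number of odd edges. A *minor* is obtained by deleting vertices or edges, reversing all signs at a vertex, and contracting even edges. An *odd-$K_r$* is $K_r$ with all edges odd.

Guenin [11] proved that if a signed graph has no odd-$K_5$ minor, then every vertex of
$$
\{y\ge0\mid y(C)\ge1\text{ for every odd cycle }C\} \tag{6.1}
$$
is the incidence vector of an edge set that meets all odd cycles.

### 6.2 Tightness without a margin

**Theorem 6.1 (order-2 tightness of the lifted relaxation).** *We have $\widehat\gamma^{(2)}_{\rm sp}=\gamma^*$ in each of the following cases:*

- *(a) $H$ is a matching;*
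- *(b) (B1) holds and $\Gamma$ has no odd-$K_4$ minor.*

The minor condition holds under (B2), since $\Gamma$ then has no odd cycle. It also holds, for arbitrary weights, if $H$ has no $K_4$ minor and each input is read by at most two units. In that case $\Gamma$ arises from a subgraph of $H$ by duplicating edges, subdividing them, and attaching leaves. This covers every forest and every cycle of length at least four, with any shared ranks.

*Proof.* We begin with (b). By Lemma 3.5, it suffices to certify $p_+$. Introduce a vertex $0$, and put $X_0=1$, $X_j=z_j$ for $j\in J_+$, and $X_k=2u_k-1$ for $k\in S_+$. Then $p_+\equiv\gamma^*-\Phi$, where
$$
\Phi:=\ell_0+\sum_{j\in J_+}\frac{\alpha_j}2(1+z_j)v_j=c_0+\sum_{e=ab}c_eX_aX_b.
$$
Since $\alpha_j>0$, the maximum of $\Phi$ over sign vectors $X$ with $X_0=1$ is $\max f_+=\gamma^*$.

Form the signed graph of the nonzero $c_e$, with $e$ odd when $c_e<0$. It consists of $\Gamma$ and some edges at $0$. It has no odd-$K_5$ minor, since otherwise deleting $0$ would leave an odd-$K_4$ minor in $\Gamma$.

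Put $y_e:=\frac12(1-\operatorname{sign}(c_e)X_aX_b)$, so that $\Phi$ is a constant minus $2\sum_e|c_e|y_e$. For a sign vector $X$, the edges with $y_e=1$ meet every odd cycle. Conversely, if an edge set meets every odd cycle, then some sign vector with $X_0=1$ has $y_e=0$ outside that set.

By Guenin's theorem, the minimum of $\sum_e|c_e|y_e$ over (6.1) therefore equals its minimum over sign vectors. Linear programming duality now writes $\gamma^*-\Phi$ as a nonnegative combination of the polynomials $y_e$ and $y(C)-1$ for odd cycles $C$. It remains to certify these polynomials.

Each $1-X_a^2$ is congruent to zero or equals $4u_k(1-u_k)$. Thus the $y_e$ are certified by
$$
2(1\pm X_aX_b)=(X_a\pm X_b)^2+(1-X_a^2)+(1-X_b^2).
$$

For the cycles, extend $\Gamma$ by the edges of $\bar H$ within $J_+$, and join $0$ to every vertex. The neighbors of each input form a clique, so the extended graph is chordal. An odd cycle of length at least four splits along a chord into two shorter odd cycles, in which the chord has opposite signs. The two polynomials $y_e$ of the chord sum to $1$, so
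$$
y(C)-1=(y(C_1)-1)+(y(C_2)-1).
$$
By induction, only odd triangles remain.

A triangle contains at most one input, and its variables lie in one block. After changing signs of variables, its polynomial $2(y(C)-1)$ is
$$
\Delta=1+X_aX_b+(X_a+X_b)X_c,
$$
where $a$ and $b$ are not inputs. Modulo $X_a^2-1$ and $X_b^2-1$,
$$
4\Delta\equiv\Delta^2+(X_a+X_b)^2(1-X_c^2),
$$
as one checks for $X_a,X_b\in\{\pm1\}$. All terms have degree at most four, which proves (b).

For (a), treat each component separately. A component with no positive unit has its gap polynomial in $\mathcal L$. A component with two positive units satisfies (b). If the component has exactly one positive unit $j$, then with the notation (4.1) for that component,
$$
p\equiv\Bigl(\frac{1+z_j}2\Bigr)^2\ell_{\{j\}}+\Bigl(\frac{1-z_j}2\Bigr)^2\ell_\emptyset .
$$
Both $\ell_{\{j\}}$ and $\ell_\emptyset$ are nonnegative on $R$ and so lie in $\mathcal L$. This is a certificate of degree three. ∎

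**Remark 6.2 (edgewise regularity is not enough for forests).** Assumption (B1) cannot be replaced by requiring each edge to be a regular rank-one edge in the sense of [3]. For odd $n\ge3$, take $t_k\in[-1,1]$ and $a_k\in[-2,2]$, and let
$$
v_0=\sum_{k=1}^nt_k,\qquad v_k=t_k+a_k,\qquad f=\sum_{k=1}^n|v_k|-|v_0|,
$$
where $|v_j|=2x_j-v_j$. The graph is a star with regular rank-one edges, and $\gamma^*<3n$ by parity.

Substitute $a_k=2t_k$, $z_k=t_k$, $x_k=\frac32(1+t_k)$, and $x_0=0$. Modulo $t_k^2=1$ and $\sum_kt_k=0$, the equalities vanish, each generator becomes a square or zero, and the objective becomes $3n$. An order-$\omega$ certificate for a bound below $3n$ thus gives an SOS refutation of these equations of degree $2\omega$. Grigoriev [10] proved that such refutations have degree $\Omega(n)$. Hence even the dense lifted relaxation needs order $\Omega(n)$.

## 7 Conclusion and Future Work

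Condition (N) decides whether the block-sparse relaxation has an exact certificate, for every input-sharing graph. For balanced networks, one-unit blocks are tight at an order controlled by the sharing ratio and the margin, and this order has optimal growth. Sign variables give order-2 tightness for all matchings and, under (B1), whenever $\Gamma$ has no odd-$K_4$ minor.

Two questions remain open. The condition in Theorem 5.3(a) is sufficient, but we have not determined the exact order-2 region of the unlifted relaxation. Also, when some activation patterns do not occur, Theorem 4.2 does not exclude a relaxation that is tight without attaining its value. It would also be useful to compare sign variables with products of constraints, which are known to strengthen certificates on the box [8].

## Appendix A. Examples Illustrating Sections 4–6

### A.1 A matching with a varying output weight

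Take the network of Corollary 4.3 with objective $x_1+\lambda x_2-x_3+u_2+2$, where $\lambda>0$. Every maximizer has $u_2=u_3=1$ and $u_4\le0$. At such points the objective equals
$$
4+\lambda+\tfrac12(1-\lambda)u_1.
$$
By Theorem 4.2, the unlifted relaxation is tight at some order exactly when $\lambda\ne1$. For $\lambda=1$, the obstructing point $\zeta$ in the proof has $u=(-2,1,1,-1)$ and $x=(0,2,0)$, which lies outside the box. By Theorem 6.1(a), the lifted order-2 relaxation is tight for every $\lambda$.

### A.2 Order-2 tightness with arbitrary sharing

Let $(w_{jk})$ be any nonnegative matrix with $m$ rows, each summing to $1$. Take $t_k\in[-1,1]$ and $a_j\in[-21,21]$, and define
$$
\xi_j=\sum_kw_{jk}t_k,\qquad v_j=a_j+\xi_j,\qquad f=\sum_{j=1}^m\Bigl(\operatorname{ReLU}(v_j)-\frac{a_j}2-\frac{\xi_j}4\Bigr).
$$
The graph $H$ may be complete, and its edges may have shared rank two. All units are positive and regular, they are balanced, and $\rho_j=2/20=1/10$.

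Maximizing the $j$th summand over $a_j$ gives
$$
\frac{21}2+\max\Bigl\{\frac{3\xi_j}4,-\frac{\xi_j}4\Bigr\}\le\frac{45}4-\frac{1-\xi_j}4 .
$$
Thus the point with all $t_k=1$ and $a_j=21$ is a maximizer, with $D_j=1-\xi_j$ and margin $\mu=1/4$. Since $2\rho(1+\rho)=0.22<\mu$, Theorem 5.3(a) gives
$$
\gamma^{(2)}_{\rm unit}=\gamma^{(2)}_{\rm sp}=\gamma^*=\frac{45m}{4}.
$$
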